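# A short proof of the max lower bound theorem for treatment personalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Personalizing treatment from the data of a randomized trial requires deciding which patients should leave the reference treatment. The max lower bound strategy of Balazard, Biau, Ravaud and Porcher selects them by maximizing a lower credible bound on the average gain. Their main theorem states that, when the interaction is significant, this bound is positive exactly when some patients benefit significantly at the individual level, and that all such patients are then selected. We deduce the theorem from the triangle inequality for the standard deviation. The proof involves no differentiation, treats discrete and continuous covariates together, and allows the estimated coefficients to be correlated. It also reveals a tie, of probability zero, at which one clause of the original statement must be amended for discrete covariates.

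**Keywords:** Personalized medicine; Treatment strategy; Lower credible bound; Superadditivity.

## 1 Introduction

Personalized medicine seeks to choose each patient's treatment in the light of that patient's characteristics. Since the rule is learned from data, its benefit over giving everyone a reference treatment is uncertain. This uncertainty can be assessed one covariate value at a time, which leads to the regions of significance of Johnson and Neyman (1936) and the regions of superiority of Shuster and van Eys (1983). It can also be assessed for the whole population, by estimating or testing the average gain (Janes et al., 2014; Li and Brunskill, 2026).

Balazard et al. (2019) proposed to select the strategy whose average gain has the largest lower credible bound. Rules of this kind, which maximize an estimate minus a multiple of its standard error, are also studied by Chernozhukov et al. (2025), with a focus on regret and coverage. Theorem 1 of Balazard et al. (2019) describes which patients are selected in a linear model, and thereby links the individual and population assessments. The only earlier proof known to us is theirs. It studies the variations of the individual test statistic, differentiates the credible bound with respect to a threshold, and distinguishes several parametrizations.

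Our starting point is that the credible bound of a sum is at least the sum of the credible bounds. This fact is familiar as the subadditivity of value-at-risk for Gaussian risks (Artzner et al., 1999). Balazard et al. (2019) themselves mention the subadditivity of the standard deviation when interpreting their result, and their proof uses its infinitesimal form, that a correlation is at most 1. We show that the inequality, applied directly, gives the whole theorem.

Section 2 sets out the model and the inequality. Section 3 gives the sign of the credible bound of an arbitrary strategy. The theorem is stated and illustrated in Section 4, and the two proofs are compared in Section 5. The complete argument is in Appendix A and relies on no result of the papers cited.

## 2 Lower bound on the gain of a strategy

A patient has a bounded scalar covariate $X$ with distribution $\mathbb P_X$. We write $x_0<x_1$ for the smallest and largest points of its support. The outcome under the alternative treatment ($t=0$) or the reference treatment ($t=1$) is

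$$Y^t=\beta_0+\beta_1X+\beta_2t+\beta_3Xt+\varepsilon,$$

where $\varepsilon$ is Gaussian noise with known variance. The trial data are held fixed. With a flat prior, the posterior distribution $\Pi$ of $(\beta_2,\beta_3)$ is Gaussian. Its mean is the least squares estimate $(\hat\beta_2,\hat\beta_3)$, and its covariance matrix $\Sigma=(\Sigma_{i,j})_{i,j\in\{2,3\}}$ is positive definite. Let $(\beta_2^\star,\beta_3^\star)$ have distribution $\Pi$, and let $\Delta^\star(x)=\beta_2^\star+\beta_3^\star x$.

A strategy $\texttt{pol}:[x_0,x_1]\to\{0,1\}$ is determined by its personalized set $S=\{\texttt{pol}=0\}$. For the reference strategy $\texttt{ref}$, this set is empty. The gain of $\texttt{pol}$ over $\texttt{ref}$ is

$$\Theta^\star(S)=\mathbb E_X[-\Delta^\star(X)\mathbb 1_{X\in S}],$$

an expression that we use for any Borel set $S\subset\mathbb R$.

Fix $\alpha\in(0,1/2)$, and let $q_\alpha<0$ be the standard normal $\alpha$-quantile. A linear combination $W$ of $\beta_2^\star$ and $\beta_3^\star$ has $\alpha$-quantile

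$$L(W)=\mathbb E_\Pi W+q_\alpha\,\mathrm{sd}_\Pi(W).$$

The gain is such a combination, so its lower credible bound is

$$\hat q_{n,\alpha}(\texttt{pol})=Q(S)\overset{\text{def}}{=}L(\Theta^\star(S)).$$

Since $q_\alpha<0$ and $\mathrm{sd}_\Pi(W+W')\le \mathrm{sd}_\Pi(W)+\mathrm{sd}_\Pi(W')$, we have

$$L(W+W')\ge L(W)+L(W'),\qquad L(cW)=cL(W)\quad\text{for }c\ge0.\tag{1}$$

Gains add over disjoint sets, and therefore

$$Q(S\cup S')\ge Q(S)+Q(S')\quad\text{whenever }S\cap S'=\emptyset.\tag{2}$$

## 3 From the individual level to the aggregated level

The alternative treatment is significantly better for a patient with covariate $x$ when $z_\Delta(x)<q_\alpha$, where

$$z_\Delta(x)=\frac{\hat\beta_2+\hat\beta_3x}{\sqrt{\Sigma_{2,2}+2\Sigma_{2,3}x+\Sigma_{3,3}x^2}}.$$

The interaction is significantly positive when $-\hat\beta_3/\sqrt{\Sigma_{3,3}}<q_\alpha$. Each of these conditions says that a value of $L$ is positive, because

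$$L(-\Delta^\star(x))=\mathrm{sd}_\Pi(\Delta^\star(x))\,\big(q_\alpha-z_\Delta(x)\big),\qquad L(\beta_3^\star)=\hat\beta_3+q_\alpha\sqrt{\Sigma_{3,3}}.\tag{3}$$

The next proposition, proved in Appendix A1, shows that the sign of $Q$ is that of an ordinary expectation. Throughout, the sign of a number is $-1$, $0$ or $1$.

**Proposition 1.** *Assume that $-\hat\beta_3/\sqrt{\Sigma_{3,3}}<q_\alpha$. Then the equation $z_\Delta(x)=q_\alpha$ has a unique real solution $X_\alpha$, and $X_\alpha<-\hat\beta_2/\hat\beta_3$. Moreover:*

*(a) for every $x\in\mathbb R$, $q_\alpha-z_\Delta(x)$ has the sign of $X_\alpha-x$;*

*(b) for every Borel set $S$, $Q(S)$ has the sign of $\mathbb E_X[(X_\alpha-X)\mathbb 1_{X\in S}]$.*

When $\hat\beta_3/\sqrt{\Sigma_{3,3}}<q_\alpha$, the reflection $x\mapsto-x$ shows that $X_\alpha=z_\Delta^{-1}(q_\alpha)$ is again well defined.

## 4 Max lower bound strategy

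### 4.1 Definition

Suppose first that $\hat\beta_3>0$. The candidate strategies are $\mathbb 1_{x\ge\rho}$, with credible bound $F(\rho)=Q((-\infty,\rho))$. The threshold $\rho$ ranges over $J=[x_0,-\hat\beta_2/\hat\beta_3]$, understood as $\{x_0\}$ if $-\hat\beta_2/\hat\beta_3<x_0$. Let $\rho_{\max,\alpha}$ be the largest maximizer of $F$ on $J$. The max lower bound strategy is

$$\widehat{\texttt{mlb}}_\alpha(x)=\mathbb 1_{x\ge\rho_{\max,\alpha}}.$$

For $\hat\beta_3<0$ the definition is the mirror image. The candidates are $\mathbb 1_{x\le\rho}$ with $\min(x_1,-\hat\beta_2/\hat\beta_3)\le\rho\le x_1$, and $\rho_{\max,\alpha}$ is the smallest maximizer.

As in Balazard et al. (2019), the definition presupposes that this maximizer exists. It does if $X$ has a density, since $F$ is then continuous on the compact set $J$. It also does if $X$ takes finitely many values, since $F$ is then a left-continuous step function.

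**Theorem 1.** *Let $X$ have any bounded distribution for which $\widehat{\texttt{mlb}}_\alpha$ is defined. If $-\hat\beta_3/\sqrt{\Sigma_{3,3}}<q_\alpha$, the following hold.*

*(i) If $x_0<X_\alpha$, then $\rho_{\max,\alpha}\ge X_\alpha$, the personalized set has positive probability, and $\hat q_{n,\alpha}(\widehat{\texttt{mlb}}_\alpha)>0$.*

*(ii) If $X_\alpha\le x_0$, then $\hat q_{n,\alpha}(\widehat{\texttt{mlb}}_\alpha)=0$. Moreover, $\rho_{\max,\alpha}=x_0$, the personalized set is empty and $\widehat{\texttt{mlb}}_\alpha=\texttt{ref}$, unless $X_\alpha=x_0$ and this point is isolated in the support of $X$.*

*If instead $\hat\beta_3/\sqrt{\Sigma_{3,3}}<q_\alpha$, the following hold.*

*(i′) If $X_\alpha<x_1$, then $\rho_{\max,\alpha}\le X_\alpha$, the personalized set has positive probability, and $\hat q_{n,\alpha}(\widehat{\texttt{mlb}}_\alpha)>0$.*

*(ii′) If $x_1\le X_\alpha$, then $\hat q_{n,\alpha}(\widehat{\texttt{mlb}}_\alpha)=0$. Moreover, $\rho_{\max,\alpha}=x_1$, the personalized set is empty and $\widehat{\texttt{mlb}}_\alpha=\texttt{ref}$, unless $X_\alpha=x_1$ and this point is isolated in the support of $X$.*

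The proof is in Appendix A2. The original theorem is stated for $X$ discrete or with a bounded density, and omits the exception in (ii) and (ii′). That exception cannot occur if $X$ has a density, or if its support is the whole of $[x_0,x_1]$. In other cases it has probability zero over the trial outcomes, since $z_\Delta(x_0)$ and $z_\Delta(x_1)$ are Gaussian with variance 1 given the design.

### 4.2 Illustration

Two examples, which play no part in the proof, show that neither proviso can be removed for discrete covariates. In both, $\hat\beta_2=0$ and $\Sigma$ is $q_\alpha^{-2}$ times the identity matrix. The interaction is then significantly positive when $\hat\beta_3>1$, and

$$F(\rho)=-\hat\beta_3m-\sqrt{p^2+m^2},\qquad p=\mathbb P_X(X<\rho),\quad m=\mathbb E_X[X\mathbb 1_{X<\rho}].$$

In the first example, $\hat\beta_3=\sqrt2$ and $X$ is uniform on $\{-1,1\}$. Then $X_\alpha=x_0=-1$, and $F$ vanishes on all of $J=[-1,0]$. Hence $\rho_{\max,\alpha}=0$ and half of the patients are personalized, whereas the original statement predicts none.

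In the second example, $\hat\beta_3=2$, the points $-2$ and $-1/2$ each have mass $w>0$, and the remaining mass lies on atoms to the right of $-1/2$ that accumulate at $-1/2$. Let $M=(5-\sqrt{41}/2)w$. For $\rho\le-1/2$, we have $F(\rho)\le(4-\sqrt5)w<M$. For $\rho>-1/2$, we have $p>2w$ and $m\ge-5w/2-(p-2w)/2$. The Cauchy–Schwarz inequality $\sqrt{p^2+m^2}\ge(4p-5m)/\sqrt{41}$ then gives

$$F(\rho)\le M-\Big(\frac{13}{2\sqrt{41}}-1\Big)(p-2w)<M.$$

Since $F(\rho)\to M$ as $\rho\downarrow-1/2$, no maximizer exists and the strategy is undefined.

### 4.3 Properties

Part of the original proof indexes the strategies by a threshold on $z_\Delta$, so that the personalized sets are $\{z_\Delta<\eta\}$. These sets may be bounded intervals, which calls for a separate computation there. In our argument their shape is irrelevant.

Indeed, under the assumption of Proposition 1, let $I=\{z_\Delta<q_\alpha\}=(-\infty,X_\alpha)$. By (2) and Proposition 1(b),

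$$Q(S')\ge Q(S)+Q(S'\setminus S)\ge Q(S)\quad\text{for all Borel sets }S\subset S'\subset I.$$

Thus $Q(\{z_\Delta<\eta\})$ is non-decreasing for $\eta\le q_\alpha$. The largest maximizing $\eta$ is therefore at least $q_\alpha$, and its personalized set contains $I$. If $x_0<X_\alpha$, the maximum is at least $Q(I)>0$. If $X_\alpha\le x_0$, Proposition 1(b) gives $Q(S)\le0$ for every $S$, with strict inequality whenever $\mathbb P_X(S\setminus\{X_\alpha\})>0$.

## 5 Discussion

The proof of Balazard et al. (2019) has four components:

- a study of the variations of $z_\Delta$, by cases on the signs of $\hat\beta_2$ and $\hat\beta_3$ and under the simplification $\Sigma_{2,3}=0$ (their Proposition 2 and Appendix B);
- a formula for $F'$, obtained by differentiating the posterior variance under the integral sign (their equation (5));
- a lemma on the conditional mean $\mathbb E_X[X\mid X<\rho]$ (their Lemma A1);
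- a further differentiation along two inverse branches of $z_\Delta$ (their Appendix A2).

It is written for covariates with a density, and the discrete case is left to the reader.

From that proof we keep the observation that the gain is linear in the mass and first moment of the personalized set. The rest is replaced by inequality (1). Applied to the two random variables $-\Delta^\star(X_\alpha)$ and $\beta_3^\star$, it gives the sign of every credible bound. Applied to two disjoint groups of patients, it shows that adding patients who benefit significantly never lowers the bound.

The argument requires only that $q_\alpha$ be negative and $\Sigma$ positive definite. It therefore applies unchanged when the noise variance is unknown, with a Student quantile and an estimated covariance matrix in their place.

## Appendix A: Proofs

### A1 Proof of Proposition 1

The assumption implies $\hat\beta_3>0$. The continuous function $z_\Delta$ tends to $-\hat\beta_3/\sqrt{\Sigma_{3,3}}<q_\alpha$ at $-\infty$ and vanishes at $-\hat\beta_2/\hat\beta_3$. It therefore equals $q_\alpha$ at some point $X_\alpha<-\hat\beta_2/\hat\beta_3$.

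Put $U=-\Delta^\star(X_\alpha)$ and $V=\beta_3^\star$. By (3), $L(U)=0$ and $L(V)>0$. For $p\ge0$ and $d\in\mathbb R$, the number $L(pU+dV)$ has the sign of $d$. Indeed, it is zero when $d=0$, and (1) gives

$$\begin{aligned}
L(pU+dV)&\ge L(pU)+L(dV)=d\,L(V)>0&&\text{if }d>0,\\
L(pU+dV)&\le L(pU)-L(-dV)=d\,L(V)<0&&\text{if }d<0.
\end{aligned}$$

Now $-\Delta^\star(x)=U+(X_\alpha-x)V$. Together with (3), this gives (a), and hence the uniqueness of $X_\alpha$. Integrating the same identity over $S$ yields

$$\Theta^\star(S)=\mathbb P_X(S)\,U+\mathbb E_X[(X_\alpha-X)\mathbb 1_{X\in S}]\,V,$$

which gives (b). □

### A2 Proof of Theorem 1

(i) We have $x_0<X_\alpha<-\hat\beta_2/\hat\beta_3$, so $X_\alpha\in J$. For $\rho<X_\alpha$, inequality (2) and Proposition 1(b) give

$$F(X_\alpha)\ge F(\rho)+Q([\rho,X_\alpha))\ge F(\rho).$$

The largest maximizer is therefore at least $X_\alpha$. Since $x_0$ lies in the support, $\mathbb P_X(X<X_\alpha)>0$. Hence the personalized set has positive probability, and $F(\rho_{\max,\alpha})\ge F(X_\alpha)>0$ by Proposition 1(b).

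(ii) We have $F(x_0)=0$. Let $\rho>x_0$. Since $X\ge X_\alpha$ almost surely, Proposition 1(b) gives $F(\rho)\le0$, so the maximum is $0$. The inequality is strict whenever the open interval $(X_\alpha,\rho)$ meets the support of $X$. This happens if $X_\alpha<x_0$, and also if $X_\alpha=x_0$ is not isolated in the support. In these cases $x_0$ is the only maximizer, the personalized set is empty, and $\widehat{\texttt{mlb}}_\alpha=\texttt{ref}$.

(i′) and (ii′) Replace $X$ by $-X$ and $\beta_3^\star$ by $-\beta_3^\star$, which leaves $\Delta^\star(X)$ unchanged. Then $\hat\beta_3$, $X_\alpha$ and $\rho_{\max,\alpha}$ change sign, and the smallest point of the support becomes $-x_1$. The two statements become (i) and (ii). □
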